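# Reference Priors with Many Parameters: The Four-Thirds Law as a Boundary Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logarithmic loss, the minimax predictor for a parametric model is a Bayes mixture. Its prior, the finite-sample reference prior, is often discrete. Abbott and Machta conjectured that, in any dimension, the number of atoms $K$ generically grows as $V^{4/3}$, where $V$ is the Fisher–Rao volume of the model. This law was recently proved for a Gaussian mean on an interval. We study regression with Gaussian noise in arbitrary dimension and with arbitrary curvature. We prove $K\ge cV^{4/3}$ for every compact $d$-dimensional model that is a real-analytic $d$-manifold near at least one point, whatever its boundary and singularities. We then refute the conjectured equality: every compact analytic manifold without boundary has $K\ge cV^2$, and there is an open family of curves for which $K$ is finite and of order $V^2$. Both exponents are sharp in every dimension. Finally, we determine the number of atoms needed by a nearly optimal prior over a wide range of accuracies. The proofs compare the reference prior with a smooth correction of Jeffreys' prior whose risk is constant up to an error exponentially small in the sample size.

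## 1. Introduction

A learner who predicts under logarithmic loss, and wants the smallest worst-case redundancy over a model, should use one particular Bayes mixture [12, 13]. The same prior maximizes the information that the experiment provides about its parameter [5, 14], and it achieves the capacity of the corresponding channel [18]. As data accumulate, it approaches Jeffreys' prior, the normalized Fisher–Rao volume measure (see [7, 14]). At a finite sample size it often has finitely many atoms. Their number is the size of the minimax ensemble.

### 1.1 Motivation

Consider a regression model evaluated at $N$ fixed inputs, and let $M\subset\mathbb R^N$ be the compact set of its possible prediction vectors. We observe $n$ independent copies of an unknown point of $M$, each corrupted by standard Gaussian noise. Put $L=\sqrt n$. By sufficiency, this is equivalent to one observation
$$Y=x+Z,\qquad x\in X:=LM,\qquad Z\sim\mathcal N(0,I_N).$$
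The Fisher–Rao metric is the Euclidean metric induced on $X$.

Mattingly, Transtrum, Abbott and Machta [14] proposed the reference prior of such a model as a tool for model selection. In one-parameter examples they found numerically that its number of atoms grows as $L^{4/3}$. Abbott and Machta [1] derived this exponent heuristically. They also conjectured [1, Eq. (20)] that the law $K\sim V^{4/3}$ is generic in every dimension, provided all directions expand together, as they do when an experiment is repeated. The recognized exception is an exact continuous symmetry, which can make the prior continuous [14].

We show that the lower half of this conjecture holds for all analytic models, and that the upper half fails for a class of models that needs no symmetry and is stable under analytic perturbation.

### 1.2 Conceptual View

**Definition 1 (Reference prior and Fisher volume).** The *reference prior* $\pi_L$ is the probability measure on $X$ that maximizes the mutual information $I(\pi)$ between $x\sim\pi$ and $Y$. We write $K_L$ for the cardinality of its support, which may be infinite. A point of $M$ is *analytic of dimension* $d\ge1$ if $M$ coincides near it with a real-analytic $d$-dimensional submanifold without boundary. When $M$ has finite $d$-dimensional volume, its *Fisher volume* is $V=L^d\operatorname{vol}_d(M)$.

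On an analytic part of the model, some smooth measure $J$ has constant risk up to an error $e^{-cL^2}$. If this part is the whole model, then $J$ is almost optimal. The optimal mixture must then agree with the mixture of $J$ to within $e^{-cL^2}$. Agreement to within $e^{-k^2}$ forces the gaps in the support to be $O(1/k)$. This gives gaps of size $O(1/L)$, and hence at least $cV^2$ atoms.

A boundary disturbs this comparison, but its influence decays with the distance $R$ from it. Localizing the comparison to accuracy $e^{-k^2}$ inside a ball of radius $R$ shifts the mixtures by about $k^2/R$. At that accuracy they oscillate with frequency $O(k)$, so the shift is harmless while $k^3\ll R$. This gives gaps of size $O(R^{-1/3})$, and hence at least $cV^{4/3}$ atoms.

### 1.3 Relation to Prior Frameworks

*Amplitude-constrained channels* correspond to an interval $M$. Smith [18] proved that the support is finite. Dytso, Yagli, Poor and Shamai [8] placed its size between orders $L$ and $L^2$. Wang, Barletta and Dytso [19] raised the lower bound to $L\sqrt{\log L}$ by showing that the optimal output is close to a smooth mixture, which few components cannot imitate. We follow this two-step plan. The closest results to ours are the $L^{4/3}$ lower bound of Firdaus, Barletta and Dytso [10] and the exact asymptotics of Fan, Zou, Gao and Wang [9] and of [21]. All of these concern an interval, where Lebesgue measure on the line supplies an exact comparison measure.

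*Symmetric models* can reduce to one variable. On a cube the prior factorizes [1], and on a disc it is carried by concentric circles [16]. Such reductions are unavailable for a general domain or a curved model. There, the best general bound we know is $K\gtrsim V$, which follows from $I\le\log K$.

*Nearly optimal priors* on an interval were studied by Barletta and Dytso [3]. Theorem 4 treats arbitrary dimension and curvature. Its upper bound uses standard moment matching, as in [11].

| Model | Earlier bound | This paper |
|---|---|---|
| Interval or cube | $K\asymp V^{4/3}$ [1, 9, 21] | Smallest possible order among analytic models |
| Any model with an analytic point of full dimension | $K\gtrsim V$ | $K\gtrsim V^{4/3}$ |
| Analytic manifold without boundary | $K\gtrsim V$ | $K\gtrsim V^2$, attained in every dimension |

Several of our techniques are classical. These are weighted energy estimates [2], Newton iteration on shrinking complex domains [15], and reduction of analytic amplitudes by integration by parts [4, 17]. The test function in Lemma 1 is of the kind used to bound covering radii of designs [20]. Counting atoms as zeros of an entire function follows [8].

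### 1.4 Contributions and Significance

1. We construct a smooth measure with exponentially constant risk on any compact part of an analytic model (Proposition 1).
2. We prove the conjectured lower bound $V^{4/3}$ in every dimension, with a local bound on the gaps in the support (Theorem 1).
3. We prove the stronger bound $V^2$ for models without boundary, which refutes the conjectured generic equality (Theorem 2). Both exponents are attained (Theorem 3).
4. We show that an $\varepsilon$-optimal prior needs $\Theta(V\log^{d/2}(1/\varepsilon))$ atoms in the corresponding ranges of $\varepsilon$ (Theorem 4).

Section 2 collects analytic tools, and Section 3 states the optimality conditions. Section 4 compares the reference prior with a smooth measure. Section 5 proves the theorems, and Section 6 describes what remains open. Two longer proofs appear in Appendix A.

## 2. Preliminaries and Lemmas

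For $u\in\mathbb C^N$ we write $u^2=\sum_i u_i^2$, and $|u|$ is the Hermitian norm. The real ball of radius $R$ about the origin is $B_R$. Positive constants $c,C$ may change between lines. They never depend on $L$, which is taken sufficiently large.

### 2.1 Mixtures and potentials

For a finite signed measure $\lambda$ with compact support, and a nonzero positive measure $\mu$ of the same kind, define
$$F_\lambda(y)=(2\pi)^{-d/2}\int e^{-(y-x)^2/2}\,d\lambda(x),\qquad \Psi_\mu(x)=\mathbb E\log F_\mu(x+Z)+\frac{N-d}{2}.$$
The function $F_\lambda$ is entire. Up to an additive constant, $-\Psi_\mu(x)$ is the Kullback–Leibler risk at $x$ of the mixture with prior proportional to $\mu$. For positive $\mu$ and $J$, Fubini's theorem gives
$$\int(\Psi_\mu-\Psi_J)\,d\lambda=(2\pi)^{(d-N)/2}\int F_\lambda\log\frac{F_\mu}{F_J}\,dy.\tag{1}$$

### 2.2 Regularity and tubular geometry

Let $\Sigma\subset\mathbb R^N$ be an embedded real-analytic $d$-manifold without boundary, not necessarily compact. Let $S\subset\Sigma$ be compact. Near $S$, let $P$ be the nearest-point projection onto $\Sigma$, and put $\delta(y)=(y-Py)^2$.

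By the analytic inverse function theorem, $P$ and $\delta$ extend holomorphically, with bounded derivatives, to a complex neighborhood of $S$. With $\Pi=DP(Py)$, the identities
$$P\circ P=P,\quad \Pi^2=\Pi=\Pi^{\top},\quad \operatorname{tr}\Pi=d,\quad \Pi(y-Py)=0,\quad \nabla\delta=2(y-Py)\tag{2}$$
hold for real $y$, and therefore for complex $y$ near $S$.

For real $y$ near $S$ and any $x\in\Sigma$, the component of $x-Py$ normal to $\Sigma$ at $Py$ is $O(|x-Py|^2)$. Hence, on a small enough neighborhood,
$$\tfrac12|x-Py|^2\le |y-x|^2-\delta(y)\le\tfrac32|x-Py|^2.\tag{3}$$

We use the same letters for the dilated manifold $L\Sigma$. Relations (2) and (3), and the bound on the Hessian of $\delta$, are scale invariant. They hold within distance $cL$ of $LS$.

### 2.3 Approximation tools

**Lemma 1 (Close mixtures leave no large gaps).** Suppose that $J(B(x,s))\le As^d$ for all $s>0$, and $J(B(x,s))\ge s^d/A$ for $s\le1$. There are $c,C$, depending only on $A$ and $N$, such that every positive measure $\mu$ with
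$$\int e^{-|y-x|^2/2}|F_{\mu-J}(y)|\,dy\le\Delta,\qquad 0<\Delta\le c,$$
satisfies $\operatorname{dist}(x,\operatorname{supp}\mu)\le C(\log(1/\Delta))^{-1/2}$.

*Proof.* Take $x=0$ and $\ell^2=\frac12\log(1/\Delta)$. Fix a real Schwartz function $\chi$ with $\chi(0)=1$ and Fourier transform supported in $B_{1/2}$. Put
$$\psi(u)=(D^2-|u|^2)\chi(u)^2,\qquad f(u)=\psi(\ell u)e^{-|u|^2/4}.$$
The hypotheses on $J$ give
$$\int\chi(\ell u)^2e^{-|u|^2/4}\,dJ\ge c\ell^{-d},\qquad \int|\ell u|^2\chi(\ell u)^2\,dJ\le C\ell^{-d}.$$
Thus $\int f\,dJ\ge\ell^{-d}$ for a large constant $D$. If the support of $\mu$ misses $B_{D/\ell}$, then $\int f\,d\mu\le0$.

The Fourier transform of $\psi$ is integrable and supported in $B_1$. Moreover,
$$e^{i\xi\cdot u-|u|^2/4}=2^{N/2}e^{|\xi|^2}\,\mathbb E\,e^{2i\xi\cdot(u+Z)-|u+Z|^2/2}.$$
Fourier inversion therefore gives
$$\ell^{-d}\le\Big|\int f\,d(\mu-J)\Big|\le Ce^{\ell^2}\Delta=Ce^{-\ell^2},$$
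which is impossible for small $\Delta$. ∎

For a holomorphic function $G$, write $\operatorname{osc}_\beta G(y)=\sup|G(y+b)-G(y)|$, where the supremum is over complex $b$ with $|b|\le\beta$.

**Lemma 2 (Approximate Bernstein inequality).** Let $A\ge1$, let $k$ be large in terms of $A$ and $N$, and let $R\ge k$. Suppose $G$ is holomorphic on $\{y+iv:|y|<3R,\ |v|<k\}$, with $|G(y+iv)|\le e^{A(1+|v|^2)}$. Then, for $0<\beta\le1/k$,
$$\|\operatorname{osc}_\beta G\|_{L^2(B_R)}\le C\beta k\,\|G\|_{L^2(B_{2R})}+CR^{N/2}e^{-ck^2},$$
where $c,C$ depend only on $A$ and $N$.

The proof is in Appendix A.1.

## 3. Problem Setup

The reference prior exists by compactness. It is unique because entropy is strictly concave in the output density and Gaussian convolution is injective. Write $Q_\pi$ for the law of $Y$ under $\pi$. The standard optimality condition [13, 18] says that $\pi=\pi_L$ if and only if
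$$\mathrm{KL}\big(\mathcal N(x,I_N)\,\|\,Q_{\pi}\big)\le I(\pi)\quad\text{for all }x\in X,\tag{4}$$
with equality on the support of $\pi$.

From now on, $\mu$ denotes the positive multiple of $\pi_L$ for which this condition reads
$$\Psi_\mu\ge0\ \text{ on }X,\qquad \Psi_\mu=0\ \text{ on }\operatorname{supp}\mu.\tag{5}$$

**Example 1 (Nonlinear regression).** Suppose the predictions are real-analytic functions of parameters that range over a closed box. This includes sums of exponentials and networks with analytic activations. Then $M$ is compact and subanalytic. If its dimension is $d\ge1$, it has finite $d$-volume and an analytic point of dimension $d$ (see [6]). The same holds for ReLU networks with weights in a box, since their prediction sets are semialgebraic. The parameters need not be identifiable.

**Lemma 3 (Local mass bounds).** There is $C=C(N)$ such that
$$\mu(B(y,1))\le C\quad(y\in\mathbb R^N),\qquad \mu(B(x,C))\ge1/C\quad(x\in X).$$
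Consequently $F_\mu\le C$ and $|\log F_\mu(y)|\le C(1+\operatorname{dist}(y,X)^2)$ on $\mathbb R^N$.

*Proof.* Suppose $B(y,1)$ has mass $m>0$, and choose a support point $x$ in it. Then $F_\mu(x+z)\ge cm\,e^{-(|z|+2)^2/2}$, so $0=\Psi_\mu(x)\ge\log m-C$.

For any $x\in X$, Jensen's inequality and (5) give $\int e^{-|x-x'|^2/4}\,d\mu(x')\ge c$. By the first bound, points outside a sufficiently large fixed ball contribute at most $c/2$. This proves the second bound. The estimates for $F_\mu$ follow directly. ∎

## 4. Quantifying the Departure from a Smooth Prior

### 4.1 A Smooth Equalizer

On a curved model, Jeffreys' prior generally equalizes the risk only up to a power of $1/L$. Used in Lemma 1, that accuracy would gain only logarithmic factors. The following correction is much more accurate.

**Proposition 1 (Exponentially accurate equalizer).** For $\Sigma$ and $S$ as in Section 2.2, there are $c>0$, a compact set $S'\subset\Sigma$ and, for each large $L$, a positive measure $J$ on $LS'$ with the following properties. Its density with respect to $d$-dimensional volume is at most $2$. At every $x\in L\Sigma$ within distance $cL$ of $LS$, the density is at least $1/2$ and
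$$|\Psi_J(x)|\le e^{-cL^2}.$$

The proof is in Appendix A.2. The density bounds show that $J$ satisfies the hypotheses of Lemma 1, uniformly over $x\in LS$.

### 4.2 From Equalization to Stability

Put $\nu=\mu-J$ and
$$\Delta(x)=\int e^{-|y-x|^2/2}|F_\nu(y)|\,dy.$$

**Proposition 2 (Stability).** The following statements hold with constants depending only on $\Sigma$ and $S$.

(a) If $M=\Sigma=S$, then $\Delta(x)\le Ce^{-cL^2}$ for every $x\in X$.

(b) Let $x_0\in LS$ and $1\le R\le cL$. If $X$ coincides with $L\Sigma$ in $B(x_0,8R)$, then $\Delta(x_0)\le Ce^{-cR^{2/3}}$.

*Proof.* For any bounded weight $w\ge0$, the equality in (5) gives
$$\int w(\Psi_\mu-\Psi_J)\,d\nu=-\int w\Psi_\mu\,dJ-\int w\Psi_J\,d\nu.\tag{6}$$

For (a), take $w=1$. By (5), Lemma 3 and Proposition 1, the right side is at most $CL^Ne^{-cL^2}$. Since $F_\mu$ and $F_J$ are bounded, $F_\nu\log(F_\mu/F_J)\ge cF_\nu^2$. Equation (1) now gives $\|F_\nu\|_2\le Ce^{-cL^2}$, and Cauchy–Schwarz proves the claim.

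For (b), translate so that $x_0=0$. For a small constant $\eta>0$ chosen below, set
$$k=\eta R^{1/3},\qquad a=k^2/R^2,\qquad w(x)=e^{-a|x|^2},\qquad \beta=4k^2/R.$$
Thus $\beta k=4\eta^3$. Since $\Delta$ is bounded, we may assume that $R$ is large in terms of $\eta$. Call a quantity *negligible* if it is $O(R^Ce^{-ck^2})$. Until $\eta$ is chosen, no constant depends on it.

**Size of the mixtures.** Let $y\in B_{3R}$. Then $\delta(y)\le|y|^2$ and $Py\in X\cap B_{6R}$. Each support point $x$ of $\mu$ or $J$ either lies on $L\Sigma$, where (3) applies, or has $|x|\ge8R$. In the second case, $|y-x|^2-\delta(y)\ge|x|^2/4$. The local mass bounds therefore give
$$c\le e^{\delta/2}F_\mu\le C,\qquad c\le e^{\delta/2}F_J\le C\qquad\text{on }B_{3R}.\tag{7}$$

Define
$$\Lambda=\log(F_\mu/F_J),\qquad G(y)=e^{-ay^2/2+\delta(y)/4}F_\nu(y).$$
By (7), on $B_{3R}$ we have $|\Lambda|\le C$ and
$$\Lambda\sqrt w\,e^{-\delta/4}=\theta G\quad\text{with }c\le\theta(y)\le C,\qquad G^2\le Cwe^{-\delta/2}.\tag{8}$$
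For complex arguments,
$$|F_\nu(y+iv)|\le e^{|v|^2/2}F_{\mu+J}(y),\qquad \operatorname{Re}\delta(y+iv)\le\delta(y)+C|v|^2.$$
Hence $G$ satisfies the hypothesis of Lemma 2 with a constant $A$.

**Localizing the optimality condition.** By Lemma 3 and the density bounds for $J$, the functions $\Lambda$, $\Psi_\mu$ and $\Psi_J$ are $O(1+|x|^2)$ on $\mathbb R^N$. The complement of $B_{8R}$ therefore contributes a negligible amount to the right side of (6). Inside that ball, $\Psi_\mu\ge0$ on the support of $J$, and $|\Psi_J|\le e^{-cL^2}$ on both supports. By (1), $\int\Lambda F_{w\nu}$ is bounded above by a negligible quantity.

Let $\Omega=\{y\in B_R:\delta(y)\le k^2\}$. Since $|x|^2\ge|y|^2/2-|x-y|^2$, we have $|F_{w\nu}(y)|\le Ce^{-a|y|^2/2}$ on $\mathbb R^N$. On $B_R$ we also have $|F_{w\nu}|\le Ce^{-\delta/2}$. We may thus discard the complement of $\Omega$ and obtain
$$\int_\Omega\Lambda F_{w\nu}\,dy\le\text{negligible}.\tag{9}$$
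By (8), $\|G\|_{L^2(B_{2R}\setminus\Omega)}$ is also negligible.

**The weight acts as a small shift.** Put $b=-2ay+i\sqrt{2a}\,Z$. Then $w(x)=w(y)\,\mathbb E e^{b\cdot(x-y)}$. Completing the square gives
$$F_{w\nu}(y)=w(y)\,\mathbb E\big[e^{b^2/2}F_\nu(y+b)\big].$$
For $y\in\Omega$, the bracket is bounded in modulus by
$$\int e^{\operatorname{Re}b\cdot(x-y)-|x-y|^2/2}\,d|\nu|(x)\le C.$$
The event $|Z|>k$ therefore contributes a negligible amount.

On the event $|Z|\le k$, we have $|b|\le\beta$ and
$$w(y)e^{b^2/2}F_\nu(y+b)=\sqrt{w(y)}\,e^{-\delta(y)/4}\,m(y,b)\,G(y+b),$$
where
$$m(y,b)=\exp\Big(\tfrac{1+a}{2}b^2+a\,y\cdot b-\tfrac14\big(\delta(y+b)-\delta(y)\big)\Big).$$
On $\Omega$, $|\nabla\delta|\le2k$. The Hessian of $\delta$ is bounded, so $|m-1|\le C\beta k$.

**Absorbing the error.** Substituting this representation and (8) into (9) gives
$$\int_\Omega G^2\le C\int_\Omega|G|\big(\beta k|G|+\operatorname{osc}_\beta G\big)+\text{negligible}.$$
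By Cauchy–Schwarz and Lemma 2, the right side is at most $C\eta^3\int_\Omega G^2$ plus a negligible term. Choose $\eta$ so that $C\eta^3\le1/2$. Then $\|G\|_{L^2(B_{2R})}$ is negligible. Finally,
$$\Delta(0)\le\int_{B_{2R}}e^{-|y|^2/4}|G(y)|\,dy+Ce^{-cR^2}\le Ce^{-cR^{2/3}}.\qquad∎$$

## 5. Theoretical Results

### 5.1 The Four-Thirds Bound in Every Dimension

**Theorem 1 (Universal lower bound).** Under the hypotheses of Proposition 2(b),
$$\operatorname{dist}(x_0,\operatorname{supp}\pi_L)\le CR^{-1/3}.\tag{10}$$
Consequently, if a compact set $M$ has an analytic point of dimension $d$, then
$$K_L\ge cL^{4d/3}.$$
In particular, $K_L\ge cV^{4/3}$ when $M$ has finite $d$-volume.

*Proof.* For large $R$, (10) follows from Proposition 2(b) and Lemma 1. For bounded $R$, it follows from Lemma 3.

For the count, let $\Sigma$ be the intersection of $M$ with a small open ball about the analytic point. Let $S$ be a compact neighborhood of that point in $\Sigma$. We may take $R=cL$ at every point of $LS$. Balls of radius $CL^{-1/3}$ about the support points then cover $LS$. Each covers $d$-volume $O(L^{-d/3})$, while $LS$ has volume of order $L^d$. ∎

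**Interpretation.** Nothing is assumed about $M$ away from one point, so the theorem covers all the models of Example 1. The local estimate also has content when the support is infinite. For example, it bounds the spacing of the shells when $M$ is a ball.

### 5.2 Models without Boundary

**Theorem 2 (Quadratic lower bound).** Let $M$ be a compact real-analytic $d$-dimensional submanifold without boundary. Every point of $X$ lies within distance $C/L$ of the support of $\pi_L$, and
$$K_L\ge cV^2.$$

*Proof.* Proposition 2(a) and Lemma 1 give the distance bound. A ball of radius $C/L$ covers $d$-volume $O(L^{-d})$ of $X$, so at least $cL^{2d}$ such balls are needed. ∎

**Interpretation.** These models arise when the parameters are phases or orientations. The hypothesis survives every sufficiently small analytic perturbation of the embedding. The four-thirds law therefore fails on an open class of models, and cannot be restored by excluding symmetric ones.

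### 5.3 Sharpness of Both Exponents

Let $\Gamma\subset\mathbb R^2$ be the embedded closed curve
$$\gamma(s)=(3+\cos s)(\cos s,\sin s).$$

**Theorem 3 (Sharpness).** For every $d\ge1$:

(a) The cube $M=[-1,1]^d$ has $K_L=\Theta(V^{4/3})$.

(b) The torus $M=\Gamma^d\subset\mathbb R^{2d}$ has $K_L=\Theta(V^2)$. This remains true if $\gamma$ is replaced by any real trigonometric polynomial curve of a fixed degree whose coefficients are sufficiently close to those of $\gamma$.

*Proof.* A product of reference priors satisfies (4) for the product model. By uniqueness, support sizes multiply, so it suffices to treat $d=1$. Part (a) is then the known result that the support on $[-L,L]$ has size $\Theta(L^{4/3})$ [9, 21]. We use that result only for examples.

In (b), Theorem 2 supplies the lower bound. For the upper bound, put $s_*=\pi+i\operatorname{arccosh}3$. Then $\cos s_*=-3$, so $\gamma(s_*)=0$. Thus the complexified curve passes through a real point at distance $2$ from $\Gamma$.

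This property is stable. Indeed, $\gamma'(s_*)=(\pm3i\sqrt8,\,8)$ has linearly independent real and imaginary parts. The implicit function theorem applies to the two real equations $\operatorname{Im}\gamma(s)=0$. Every nearby curve therefore has a nearby parameter, again denoted $s_*$, at which $p=\gamma(s_*)$ is real and at distance at least $1$ from the real curve.

Being a Gaussian convolution plus a constant, $\Psi_\mu$ extends to an entire function. Lemma 3 gives
$$|\Psi_\mu(x+iv)|\le C(L^2+|x|^2)e^{|v|^2/2}.$$
Hence $H(s)=\Psi_\mu(L\gamma(s))$ is entire, and $|H|\le e^{CL^2}$ on $|s-s_*|\le10$. At the center of this disc, Jensen's inequality gives
$$H(s_*)=\Psi_\mu(Lp)\le\log\big(C\mu(X)e^{-L^2/4}\big)\le-1.$$
By Jensen's formula, $H$ has $O(L^2)$ zeros in $|s-s_*|\le5$. This disc contains $[0,2\pi]$, and every support point gives a zero by (5). ∎

**Interpretation.** The counterexamples in (b) have finite support at every large sample size, so they are distinct from the known exception of continuous priors. Products of $j$ copies of $\Gamma$ with $d-j$ intervals give the intermediate laws $K_L=\Theta(V^{4/3+2j/(3d)})$. For $0<j<d$, these are counterexamples with nonempty boundary.

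### 5.4 Nearly Optimal Priors

Let $K_L(\varepsilon)$ be the least number of atoms of a prior $\pi$ on $X$ with $I(\pi)\ge I(\pi_L)-\varepsilon$.

**Theorem 4 (Size versus accuracy).** Let $M$ be a compact subset, with nonempty relative interior, of a real-analytic $d$-dimensional submanifold. There is $c>0$ such that
$$K_L(\varepsilon)=\Theta\big(V\log^{d/2}(1/\varepsilon)\big)$$
uniformly for $e^{-cL^{2/3}}\le\varepsilon\le L^{-4N}$. If $M$ is itself a manifold without boundary, the range extends to $e^{-cL^2}\le\varepsilon\le L^{-4N}$.

*Proof.* Put $k^2=\log(1/\varepsilon)$.

For the lower bound, let $\pi$ be $\varepsilon$-optimal. Integrating the optimality condition for $\pi_L$ against $\pi$ gives
$$I(\pi)+\mathrm{KL}(Q_\pi\|Q_{\pi_L})\le I(\pi_L).$$
Put $\mu'=\mu(X)\pi$. Pinsker's inequality and Lemma 3 yield
$$\|F_{\mu'-\mu}\|_1\le CL^N\sqrt\varepsilon\le C\varepsilon^{1/4}.$$
Take $S$ as in the proof of Theorem 1, or $S=M$ when there is no boundary. By Proposition 2, Lemma 1 applies to $\mu'$ throughout $LS$ with $\Delta=C\varepsilon^{1/4}$. Every point of $LS$ is thus within $C/k$ of an atom, and there are at least $c(Lk)^d$ atoms.

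For the upper bound, use finitely many analytic charts $\phi$ to partition $X$ into $O((L/k)^d)$ cells. Each cell is contained in a set
$$\{x(s)=L\phi(s/L):|s-s_0|\le k\}.$$
For complex $s$ with $|s-s_0|\le2k$, we have $|\operatorname{Im}x(s)|\le Ck$. So, for every real $y$, the function $s\mapsto e^{-(y-x(s))^2/2}$ is bounded there by $e^{Ck^2}$. For a large constant $A$, its Taylor polynomial of degree $\lceil Ak^2\rceil$ approximates it to within $\varepsilon^4$ on the cell.

By Carathéodory's theorem, the restriction of $\pi_L$ to a cell can be replaced by a positive measure with $O(k^{2d})$ atoms in $X$ and the same moments in $s$ up to this degree. The resulting prior has $O((Lk)^d)$ atoms. Its output density is uniformly within $2\varepsilon^4$ of the optimal one.

The function $t\log t$ is Hölder continuous of order $1/2$ on $[0,1]$. A ball of radius $CL$ therefore contributes at most $CL^N\varepsilon^2$ to the difference of the output entropies. For large $C$, the Gaussian tails outside it contribute $O(e^{-L^2})$. The total is at most $\varepsilon$. ∎

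**Interpretation.** At accuracy $e^{-cL^{2/3}}$, the four-thirds law holds as a two-sided statement for all these models, including those whose exact prior is continuous. At polynomial accuracy, the optimal ensemble size exceeds the Fisher volume only by a logarithmic factor.

## 6. Discussion and Outlook

Fisher volume alone does not determine the size of the minimax mixture. Among analytic Gaussian regression models, the smallest possible growth exponent is exactly $4/3$. Among compact analytic manifolds without boundary, it is exactly $2$. An exponent below $2$ therefore requires a boundary or a singularity. This is consistent with the heuristic of [1], whose examples all have boundaries.

Two questions remain open. First, we do not prove an $O(V^{4/3})$ upper bound for the exact prior of a generic model with boundary when $d\ge2$. Balls and the products in Section 5.3 show that such a bound needs a nondegeneracy hypothesis. Second, our proofs use Gaussian noise. Extending them to multinomial and other exponential-family observations would require counterparts of Proposition 1 and of the shift identity in Proposition 2.

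## Appendix A. Proofs

### A.1 Proof of Lemma 2 (Approximate Bernstein inequality)

Put $\rho=k/(2\sqrt A)$ and fix $y_0\in B_{R+\rho/6}$. Expand $G(y_0+u)=\sum_lG_l(u)$ into homogeneous polynomials, and let $p=\sum_{l\le k^2}G_l$.

For $1\le l\le k^2$, Cauchy's estimate at radius $\sqrt{l/(4A)}$ gives
$$|G_l(u)|\le e^{A+l/4}(4A|u|^2/l)^{l/2}\le e^{A+2A|u|^2}.$$
For $l>k^2$ and $|u|\le\rho/e$, the estimate at radius $\rho$ gives $|G_l(u)|\le e^{A+k^2/4-l}$. Hence
$$|p(u)|\le Ck^2e^{2A|u|^2}\quad(u\in\mathbb C^N),\qquad |G(y_0+u)-p(u)|\le Ce^{-k^2/2}\quad(|u|\le\rho/e).\tag{11}$$

Let $d\sigma=e^{-5A|u|^2}du$ on $\mathbb R^N$. Expansion in Hermite polynomials shows that every polynomial $q$ of degree at most $k^2$ satisfies $\|\partial_iq\|_{L^2(\sigma)}\le Ck\|q\|_{L^2(\sigma)}$. Taylor's formula then gives
$$\|\operatorname{osc}_\beta p\|_{L^2(\sigma)}\le\sum_{|\alpha|\ge1}\frac{(C\beta k)^{|\alpha|}}{\alpha!}\|p\|_{L^2(\sigma)}\le C\beta k\|p\|_{L^2(\sigma)}.$$
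By (11), the part of the last norm outside $B_{\rho/6}$ is $O(e^{-ck^2})$. Since $\beta\le\rho/6$ for large $k$, we can use (11) to replace $p$ by $G$:
$$\int_{B_{\rho/6}}\big(\operatorname{osc}_\beta G(y_0+u)\big)^2d\sigma\le C(\beta k)^2\int_{B_{\rho/6}}|G(y_0+u)|^2d\sigma+Ce^{-ck^2}.$$
Integrating over $y_0\in B_{R+\rho/6}$ and applying Fubini's theorem proves the lemma. ∎

### A.2 Proof of Proposition 1 (Exponentially accurate equalizer)

We work with the undilated manifold $\Sigma$ and noise variance $h=L^{-2}$. The fixed points of the holomorphic retraction $P$ form a complex manifold. Let $D_\rho$ be the set of its points at distance less than $\rho$ from $S$.

Fix a small $\rho_0>0$, and then a much smaller $r_*>0$. Below, $r\le r_*$ and $r^2/h$ is large. We abbreviate
$$\int_{(r)}=(2\pi h)^{-N/2}\int_{[-r,r]^N}.$$
Integration variables are always real, although base points may be complex.

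**Step 1: a holomorphic version of the potential.** With $q=Py+t$, put
$$2Q(y,t)=(y-Pq)^2-\delta(y)+\delta(q).$$
Since $Pq=Py+\Pi t+O(|t|^2)$, the identities (2) give
$$2Q(y,t)=t^2+O\big(|t|^2(|t|+|y-Py|)\big).\tag{12}$$
For a holomorphic function $v$ close to $1$, define
$$T_rv(y)=\int_{(r)}e^{-Q(y,t)/h}\,v\big(P(Py+t)\big)\,dt,$$
$$\mathcal E_rv(x)=\frac{N-d}{2}+\int_{(r)}e^{-z^2/(2h)}\Big[\log T_rv(x+z)-\frac{\delta(x+z)}{2h}\Big]dz.$$
The value $\mathcal E_rv(x)$ involves $v$ only within distance $O(r)$ of $x$.

If $|y-Py|=O(r)$, then (12) gives
$$|T_ru(y)|\le C\sup|u|,\qquad |T_rv(y)-1|\le C\big(\sup|v-1|+r+e^{-cr^2/h}\big).\tag{13}$$
In particular, the principal logarithm is well defined. Also, $\delta(x+z)=z^\top(I-\Pi)z+O(|z|^3)$ with $\Pi=DP(x)$, and $\operatorname{tr}(I-\Pi)=N-d$. Therefore
$$|\mathcal E_r1|\le C\big(r+e^{-cr^2/h}\big)\quad\text{on }D_{\rho_0}.\tag{14}$$

**Step 2: one Newton correction.** We prove the following for a large constant $C_1$ and a small constant $c_1$.

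*Claim.* Let $\rho_0/2\le\rho\le\rho_0$. Suppose that $v$ is holomorphic on $D_{\rho+C_1r}$ with $|v-1|\le c_1$, and that $|\mathcal E_rv|\le\epsilon\le c_1$ on $D_\rho$. Then there is a holomorphic $u$ on $D_{\rho-C_1r}$, with $|u|\le4\epsilon$, such that for $r\le r'\le2r$,
$$|\mathcal E_{r'}(v+u)|\le C\big(\epsilon^2+e^{-cr^2/h}\big)\quad\text{on }D_{\rho-3C_1r}.\tag{15}$$

Write $\zeta=(z,t)\in\mathbb C^{2N}$, and put
$$\Phi(x,\zeta)=\tfrac12z^2+Q(x+z,t),\qquad \kappa(x,\zeta)=P\big(P(x+z)+t\big),\qquad \alpha(x,\zeta)=\frac1{T_rv(x+z)}.$$
For an amplitude $g(x,\zeta)$, define
$$\mathcal I[g](x)=\int_{(r)}\int_{(r)}e^{-\Phi/h}\,\alpha\,g\,dz\,dt.$$
The derivative of $\mathcal E_r$ at $v$ in the direction $u$ is $\mathcal I[u\circ\kappa]$.

By (12), $\Phi=\zeta^2/2+O(|\zeta|^3)$. Hence $\operatorname{Re}\Phi\ge|\zeta|^2/4$ on the integration cube. By (13), $\alpha$ and $1/\alpha$ are bounded for $x\in D_\rho$ and $|\zeta|_\infty<3r$. We also have $|\mathcal I[g]|\le C\sup|g|$ and $|\mathcal I[1]|\ge1/2$.

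Since $\kappa(x,0)=x$, the map $(x,\zeta)\mapsto(\kappa(x,\zeta),\zeta)$ is biholomorphic on a fixed neighborhood of $\overline{D_{\rho_0}}\times\{0\}$. It moves $x$ by $O(|\zeta|)$. Within this neighborhood, let
$$W(s,\tau)=\{(x,\zeta):\kappa(x,\zeta)\in D_s,\ |\zeta|_\infty<\tau\}.$$
In the coordinates $(\kappa,\zeta)$, this is the product of $D_s$ with a polydisc. Put $s_0=\rho-C_1r/2$, so that $x\in D_\rho$ throughout $W(s_0,3r)$.

Let $g$ be bounded and holomorphic on $W(s,\tau)$, where $s\le s_0$ and $2r\le\tau\le3r$. In the product coordinates, set the components of $\zeta$ to zero one at a time and telescope. This gives
$$g=g^\flat\circ\kappa+\sum_i\zeta_i\,g^{(i)},$$
where $g^\flat$ is the restriction of $g$ to $\zeta=0$. By the Schwarz lemma, $|g^{(i)}|\le r^{-1}\sup|g|$ on all of $W(s,\tau)$. Thus the division does not shrink the domain.

Next, $\nabla_\zeta\Phi=H\zeta$, where
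$$H=\int_0^1\nabla_\zeta^2\Phi(x,\lambda\zeta)\,d\lambda=I+O(r).$$
We may therefore write
$$g=g^\flat\circ\kappa+b\cdot\nabla_\zeta\Phi,\qquad |b|\le Cr^{-1}\sup|g|,$$
with $b$ holomorphic on $W(s,\tau)$. All derivatives in $\zeta$ are taken at fixed $x$.

Whenever the integration cube lies in $W(s,\tau)$, integration by parts gives
$$\mathcal I[g]=\mathcal I[g^\flat\circ\kappa]+\mathcal I[g^+]+O\big(e^{-cr^2/h}\sup|g|\big),\qquad g^+=h\,\alpha^{-1}\operatorname{div}_\zeta(\alpha b).\tag{16}$$
The error is the boundary integral, which is at most $C(r^2/h)^{N-1}e^{-r^2/(4h)}\sup|g|$.

Let $m\ge1$ be an integer. From a point of $W(s-r/m,\tau-r/m)$, we can move $\zeta$ by $cr/m$ at fixed $x$ without leaving $W(s,\tau)$. On the smaller domain, Cauchy's estimate therefore gives
$$|g^+|\le C_2\,hm\,r^{-2}\sup|g|.$$
Choose $m=\lfloor r^2/(2C_2h)\rfloor$, so that the factor is at most $1/2$.

Start on $W(s_0,3r)$ with
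$$g_0(x,\zeta)=-\frac{\mathcal E_rv(x)}{\mathcal I[1](x)},\qquad g_{j+1}=g_j^+.$$
For $j\le m$, the function $g_j$ is holomorphic on $W(s_0-jr/m,\,3r-jr/m)$ and bounded by $2^{1-j}\epsilon$. Set $u=\sum_{j<m}g_j^\flat$. It is holomorphic on $D_{s_0-r}\supset D_{\rho-C_1r}$, and $|u|\le4\epsilon$.

For $x\in D_{\rho-3C_1r}$, the integration cube lies in all these domains. Since $\mathcal I[g_0]=-\mathcal E_rv$, summing (16) yields
$$\big|\mathcal E_rv+\mathcal I[u\circ\kappa]\big|\le C\epsilon\big(2^{-m}+e^{-cr^2/h}\big).$$
Expanding the logarithm and using (13) gives
$$\mathcal E_r(v+u)=\mathcal E_rv+\mathcal I[u\circ\kappa]+O(\epsilon^2).$$
Finally, replacing $r$ by $r'\le2r$ adds only Gaussian tails to the two integrals, at a cost of $O(e^{-cr^2/h})$. This proves the claim.

**Step 3: iteration.** Put
$$\epsilon_0=h^{1/4},\qquad \epsilon_{j+1}=\epsilon_j^{3/2},\qquad r_j=A\sqrt{h\log(1/\epsilon_j)}.$$
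Choose the constant $A$ so large that the exponential terms in (14) and (15), at $r=r_j$, are at most $\epsilon_j^2$. For small $h$, (14) gives $|\mathcal E_{r_0}1|\le\epsilon_0$.

Starting from $v_0=1$, the claim produces functions $v_j$ with $|\mathcal E_{r_j}v_j|\le\epsilon_j$ and $|v_j-1|\le Ch^{1/4}$. Stop at the last index with $r_j\le r_*$. The radii grow by the factor $\sqrt{3/2}$, so the total loss of domain is at most $18C_1r_*$. We choose $r_*$ to make this smaller than $\rho_0/2$.

We obtain a function $v=1+o(1)$ and a radius $r\in[r_*/2,r_*]$ such that
$$|\mathcal E_rv|\le e^{-c/h}\quad\text{on }D_{\rho_0/2}.\tag{17}$$
Every operation above commutes with complex conjugation, so $v$ is real at real points.

**Step 4: the measure.** Let $\omega$ be the image under $P$ of the measure
$$(2\pi h)^{-(N-d)/2}e^{-\delta(q)/(2h)}\,dq\quad\text{on }\{q\in\mathbb R^N:\operatorname{dist}(q,S)<\rho_0/4\}.$$
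Tubular coordinates have Jacobian $1+O(|q-Pq|)$. The density of $\omega$ on $\Sigma$ is therefore at most $1+o(1)$, and equals $1+o(1)$ within distance $\rho_0/8$ of $S$. Let $J$ be the image of $L^dv\,\omega$ under dilation by $L$. It has the required density bounds.

Let $x\in\Sigma$ lie within distance $\rho_0/8$ of $S$, and let $y=x+z$ be real with $|z|_\infty\le r$. By (3), $Q(y,q-Py)\ge|q-Py|^2/8$ for every $q$ in the set defining $\omega$. Discarding the points $q$ outside $Py+[-r,r]^N$ therefore gives
$$F_J(Ly)=e^{-\delta(y)/(2h)}\big(T_rv(y)+O(e^{-c/h})\big).$$
The density bounds also give $|\log F_J(Lx+Z)|\le C(1+|Z|^2)$. Thus the event $|Z|_\infty>Lr$ contributes $O(e^{-c/h})$ to $\Psi_J(Lx)$. We conclude that
$$\Psi_J(Lx)=\mathcal E_rv(x)+O(e^{-c/h}),$$
and (17) completes the proof. ∎
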